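\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SEP}{\textnormal{\texttt{[SEP]}}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vx}{\bm{x}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mW}{\bm{W}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}

\title{One Number per Token:\\ A Short Proof of the `Catch, Tag, Release' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Khan and Papyan showed that a two-layer transformer can use an \emph{attention sink} to average the numbers that follow a separator. Their proof expands differences of hidden states in three cases and then evaluates several auxiliary limits. We give a short proof of the same theorem, with the same parameters and all three of its `catch, tag, release' conclusions. The first layer can be evaluated exactly: the tag of a token is determined by one number, the attention it pays to the separator. A sign check then excludes the separator and everything before it, and a single estimate makes the remaining weights equal in the limit. The same calculation gives the leading term of the error and an explicit bound at finite parameter values.
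\end{abstract}

\section{Introduction}

\subsection{Dye in a River}
Dye poured into a river colors the water downstream and leaves the water upstream clear. To learn on which side a sample was taken, it is enough to measure one number, the concentration of dye. Under a causal mask, an attention sink acts like the source of the dye, and the attention a token pays to it acts like the concentration. Our proof follows this number through the model.

\subsection{Attention Sinks as Tags}
An \emph{attention sink} is a token that receives a large share of the attention of later tokens \citep{xiao}. \citet{zhang} proposed that a sink \emph{catches} these tokens, \emph{tags} them with its value vector, and \emph{releases} them for a later layer to retrieve. Their main theorem exhibits the mechanism in an explicit model, which computes the average of a suffix as the embedding of a separator grows.

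\subsection{Why Does the Model Average?}
Earlier work supplies three relevant ideas.
\begin{description}
\item[Comparing hidden states:] \citet{zhang} show that the first layer concentrates exponentially on the separator. They then compare each second-layer score with that of the last token, treating positions before, at and after the separator in turn. This argument appears in both their first preprint and their conference paper, and it is the only earlier proof we know.
\item[Reading an attention weight from a value:] If the values of a head are the indicator of one token, its output is the attention paid to that token. \citet{weiss} use this device to count, and \citet{kazemnejad} use it to recover positions.
\item[Separating scores by a gap:] A softmax nearly ignores scores far below the largest. This is the standard way to approximate hard attention \citep{edelman,yang}.
\end{description}

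\subsection{Open Questions}
\begin{itemize}
\item[\textsc{Q1:}] \emph{Can the theorem be proved without comparing hidden states?}
\end{itemize}
These comparisons, with their remainder terms and auxiliary limits, take up most of the original proof.
\begin{itemize}
\item[\textsc{Q2:}] \emph{How accurate is the model when the separator's embedding is finite?}
\end{itemize}
The original theorem states a limit and gives no rate.

\subsection{Contributions}
\begin{itemize}
\item[\textsc{A1:}] It can. The residual connection cancels the constant part of the first-layer values, so the second idea above gives every hidden state exactly. The theorem then needs only one estimate of an attention weight (Sections~\ref{sec:part1} and~\ref{sec:part2}). No outside result is used.
\item[\textsc{A2:}] For a separator embedding of norm $s$, the error is $O(s^2e^{-s})$, and this order is attained (Section~\ref{sec:error}).
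\end{itemize}

\section{Proving the `Catch, Tag, Release' Theorem}

\subsection{Setup}
The task and the construction are those of \citet{zhang}.

\paragraph{Task:} The input is $\vx=(x_1,\dots,x_{t-1},\SEP,x_{t+1},\dots,x_T)$, where the $x_i$ are real and $1\le t<T$. The model is not told $t$, and should return
\[
\mu=\frac{1}{T-t}\sum_{i=t+1}^{T}x_i .
\]

\paragraph{Embeddings:} Each token has a number coordinate and a tag coordinate:
\[
\ve_i=(x_i,\,-1)^\top\quad(i\ne t),\qquad \ve_t=(s_{\mathrm{num}},\,-s_{\mathrm{tag}})^\top .
\]

\paragraph{Model:} The first layer is causal attention with a residual connection. For $j\le i$,
\[
\mA^1_{i,j}=\frac{\exp(\ve_i^\top\ve_j)}{\sum_{k\le i}\exp(\ve_i^\top\ve_k)},
\qquad
\vh_i^\top=\ve_i^\top+\sum_{k\le i}\mA^1_{i,k}\,\ve_k^\top\mW_V^1 ,
\]
and $\mA^1_{i,j}=0$ for $j>i$. The second layer is read at the last position:
\[
\mA^2_{T,j}=\frac{\exp(\vh_T^\top\mM\vh_j)}{\sum_{k\le T}\exp(\vh_T^\top\mM\vh_k)},
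\qquad
f_\theta(\vx)=\sum_{j\le T}\mA^2_{T,j}\,\vh_j^\top\mW_V^2 .
\]
Here $\theta$ collects the parameters, and $\mM$ is the query--key product, written $\mW_Q^2\mW_K^2$ in the original theorem and proof (see Appendix~\ref{app:convention}).

\subsection{Main Result}
The original statement describes the three features in words. We state each as a precise limit.

\begin{mdframed}
\begin{theorem}[\citealp{zhang}, Theorem 7.1]\label{thm:main}
Let $b\in\mathbb{R}$ and $d>0$, and set
\[
s_{\mathrm{num}}=0,\qquad
\mW_V^1=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad
\mM=\begin{bmatrix}0&b\\0&d\end{bmatrix},\qquad
\mW_V^2=\begin{bmatrix}1\\0\end{bmatrix}.
\]
For every input $\vx$, we have $f_\theta(\vx)\to\mu$ as $s:=s_{\mathrm{tag}}\to\infty$. Moreover:
\begin{itemize}
\item \textbf{Catch:} $\mA^1_{i,t}\to1$ for all $i\ge t$, so \SEP{} is an attention sink.
\item \textbf{Tag:} For $i\ge t$, the first attention output differs from the value vector of \SEP{} by $o(1)$. The tag coordinate of $\vh_i$ tends to $+\infty$ if and only if $i>t$.
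\item \textbf{Release:} $\mA^2_{T,j}\to\ind{j>t}/(T-t)$, so the second layer averages exactly the tagged tokens.
\end{itemize}
\end{theorem}
\end{mdframed}

\subsection{Proof of Theorem, Part 1: Computing the Tags}\label{sec:part1}
Fix $\vx$, $b$ and $d$; implied constants may depend on them. Take $s>1$, put $x_t=0$, and let $a_i=\mA^1_{i,t}$ be the attention that token $i$ pays to \SEP.

\paragraph{Catch.} In a row $i\ge t$, the score of \SEP{} exceeds that of any other token $j\le i$ by at least $s-O(1)$: the difference is $s-1-x_ix_j$ if $i>t$, and $s^2-s$ if $i=t$. Each other token therefore has weight $O(e^{-s})$, and so
\begin{equation}\label{eq:catch}
a_i=1-O(e^{-s})\qquad(i\ge t).
\end{equation}

\paragraph{Tag.} The value vector of \SEP{} is $(0,s)$, and every number has the same value vector $(0,1)$. Attention weights sum to one, so the attention output at any position $i$ is exactly $(0,\,1+(s-1)a_i)$. For $i\ge t$, this is $(0,s)+o(1)$ by \eqref{eq:catch}. Adding $\ve_i$ gives
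\begin{equation}\label{eq:hidden}
\vh_i=\bigl(x_i,\ (s-1)g_i\bigr)^\top,\qquad\text{where } g_i=a_i-\ind{i=t}.
\end{equation}
Since $a_i=0$ for $i<t$ by causality, and $a_t\le1$, we have
\begin{equation}\label{eq:tags}
g_i\le0\quad(i\le t),\qquad\qquad g_i=1-O(e^{-s})\quad(i>t).
\end{equation}
In particular, the tag $(s-1)g_i$ tends to $+\infty$ exactly when $i>t$.

\subsection{Proof of Theorem, Part 2: Reading the Tags}\label{sec:part2}

\paragraph{Release.} By \eqref{eq:hidden}, the second-layer scores are
\[
\vh_T^\top\mM\vh_j=\lambda g_j,\qquad\text{where }\lambda=(s-1)\bigl(bx_T+d(s-1)g_T\bigr).
\]
Since $g_T\to1$, we have $\lambda\sim ds^2\to+\infty$. Subtracting $\lambda$ from every score leaves the softmax unchanged, so $\mA^2_{T,j}=w_j/\sum_k w_k$ with $w_j=e^{-\lambda(1-g_j)}$. For large $s$, \eqref{eq:tags} gives
\[
0<w_j\le e^{-\lambda}\to0\quad(j\le t),\qquad\qquad
w_j=\exp\bigl(O(s^2e^{-s})\bigr)\to1\quad(j>t).
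\]
Hence $\mA^2_{T,j}\to\ind{j>t}/(T-t)$. Finally, $\vh_j^\top\mW_V^2=x_j$, so $f_\theta(\vx)=\sum_j\mA^2_{T,j}\,x_j\to\mu$. \qed

\section{Comparing the Two Proofs}
We share two steps with \citet{zhang}: the concentration estimate \eqref{eq:catch}, and the use of a common shift inside the softmax. Table~\ref{tab:compare} lists what changes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.29\textwidth}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Hidden states & Expansions of $\vh_T$ and $\vh_j-\vh_T$ with vector remainders & The identity \eqref{eq:hidden}\\
Positions $j\le t$ & Two separate expansions of the bilinear form & The sign $g_j\le0$\\
Positions $j>t$ & A third expansion & $s^2e^{-s}\to0$\\
Auxiliary limits & Three limits of scaled differences of softmax fractions & None\\
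\bottomrule
\end{tabular}
\caption{The steps in which the proofs differ.}\label{tab:compare}
\end{table}

Two choices account for the savings. First, we sum the values of the number tokens exactly, where the original proof carries them as a remainder. This reveals that the separator's own tag is nonpositive, so it needs no separate case in the second layer. Second, we shift the scores by $\lambda$, the score of a token with $g_j=1$, where the original proof shifts by the actual score of the last token. As a result, two rows of $\mA^1$ never have to be compared.

\section{Measuring the Approximation Error}\label{sec:error}
The formula $f_\theta(\vx)=\sum_jw_jx_j/\sum_jw_j$ is exact, so it also describes the model at finite $s$. The following corollary is proved in Appendix~\ref{app:error}. It is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:error}
Take the parameters of Theorem~\ref{thm:main}, and let $C_j=\sum_{k\le j,\,k\ne t}e^{1+x_jx_k}$ for $j>t$.
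\begin{enumerate}
\item[(a)] For each fixed input, as $s\to\infty$,
\[
f_\theta(\vx)-\mu=-\frac{d\,s^2e^{-s}}{T-t}\sum_{j>t}C_j(x_j-\mu)+O(se^{-s}).
\]
\item[(b)] If all $|x_i|\le R$ and $s\ge1+\max\{R^2+\log T,\ 4|b|R/d\}$, then
\[
|f_\theta(\vx)-\mu|\le2RT\Bigl(e^{-d(s-1)^2/4}+2d\,s^2e^{1+R^2-s}\Bigr).
\]
\end{enumerate}
\end{corollary}

For $\vx=(\SEP,0,1)$ we have $C_2=e$ and $C_3=e+e^2$, so the error is asymptotic to $-\frac{d}{4}s^2e^{2-s}$. The order $s^2e^{-s}$ is therefore attained. For fixed $R$, $b$ and $d$, part (b) shows that a value $s=O(\log(T/\varepsilon))$ gives error at most $\varepsilon\in(0,1)$, simultaneously for all inputs bounded by $R$ and all separator positions.

\section{Additional Related Works}

\paragraph{Necessity of Sinks} \citet{ranmilo} proves that softmax attention needs a sink to solve a different averaging task, in which the output must vanish except at a trigger token. \citet{sukenik} give geometric conditions under which a head can be switched off only through a sink. Those results concern sinks that silence a head, whereas the sink in Theorem~\ref{thm:main} writes a large value.

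\paragraph{Connection to Hard Attention} One cannot prove Theorem~\ref{thm:main} by replacing the second softmax with hard attention, because the suffix scores are in general not tied. On $(\SEP,0,1)$ we have $g_2>g_3>g_1$, so hard attention would return $0$ for every large $s$. The average appears because the inverse temperature $\lambda$ grows quadratically, while the differences among the $g_j$ in the suffix decay exponentially.

\section{Conclusion}
In the model of \citet{zhang}, the tag of a number token is exactly $s-1$ times the attention it pays to the sink. Once this is written down, their theorem follows from a sign check and the limit $s^2e^{-s}\to0$. The same quantity $s^2e^{-s}$ gives the sharp order of the model's error.

\appendix

\section{Proof of Corollary~\ref{cor:error}}\label{app:error}
Write $n=T-t$ and $f=f_\theta(\vx)$. For $j>t$, the definition of $\mA^1$ gives
\begin{equation}\label{eq:exact}
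1-g_j=\frac{C_j}{e^s+C_j}.
\end{equation}

\paragraph{Part (a).} We have $\lambda=ds^2+O(s)$, and $1-g_j=C_je^{-s}+O(e^{-2s})$ for $j>t$. Hence, for large $s$,
\[
w_j=1-dC_js^2e^{-s}+O(se^{-s})\quad(j>t),\qquad 0<w_j\le e^{-\lambda}=O(e^{-s})\quad(j\le t).
\]
Substitute these into $f-\mu=\sum_jw_j(x_j-\mu)\big/\sum_jw_j$. The constant term of the numerator is $\sum_{j>t}(x_j-\mu)=0$, and the denominator is $n+O(s^2e^{-s})$. This gives (a).

\paragraph{Part (b).} The hypotheses give $C_j\le Te^{1+R^2}\le e^s$, so $\frac12\le g_T\le1$ by \eqref{eq:exact}. They also give $|bx_T|\le d(s-1)/4$. Therefore
\begin{equation}\label{eq:lambda}
\tfrac14d(s-1)^2\le\lambda\le2ds^2 .
\end{equation}
Since $\sum_jw_j(x_j-f)=0$, we have
\[
n(f-\mu)=\sum_{j\le t}w_j(x_j-f)+\sum_{j>t}(w_j-1)(x_j-f).
\]
Here $|x_j-f|\le2R$, because $f$ is a convex combination of the $x_j$. In the first sum, $w_j\le e^{-\lambda}$. In the second, $0\le1-w_j\le\lambda(1-g_j)\le\lambda Te^{1+R^2-s}$. Thus
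\[
|f-\mu|\le2R\Bigl(\frac tn\,e^{-\lambda}+\lambda Te^{1+R^2-s}\Bigr),
\]
and (b) follows from $t/n\le T$ and \eqref{eq:lambda}. \qed

\section{The Query--Key Convention}\label{app:convention}
The theorem and proof of \citet{zhang} use $\mW_Q^2\mW_K^2$ as the matrix of the second-layer scores, and we follow them. Their displayed definition of the model, read literally, produces $\mW_Q^2(\mW_K^2)^\top$. The two agree after renaming the key matrix as its transpose.

The hypothesis has to be placed on the matrix that defines the scores. To see this, suppose the scores were $\vh_T^\top\mM^\top\vh_j$, and take $b=d=1$ and $\vx=(\SEP,0,1)$. With $\tau_j=(s-1)g_j$, the score of token $j$ would be $\tau_3(x_j+\tau_j)$. Here $\tau_1=0$, and both $\tau_2$ and $\tau_3$ equal $s-1+o(1)$. The lead of the third score over the other two would tend to infinity, so the output would tend to $1$, whereas $\mu=\frac12$.

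\section{Limitations}
Like the original, Theorem~\ref{thm:main} concerns one family of parameters. It does not show that the mechanism is necessary for the task, or that training finds it. The identity \eqref{eq:hidden} relies on all number tokens having the same first-layer value vector, which need not hold in a trained model.

\end{document}
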